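\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Cm}{C^{\mathrm{mean}}_{S,\mathrm{ran}}}
\newcommand{\Cx}{C^{\max}_{S,\mathrm{ran}}}
\newcommand{\Rl}{\underline R}
\newcommand{\Ru}{\overline R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A jammer that listens and reports to the eavesdropper---the correlated random coding mean secrecy capacity when there is a worst channel to the receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite arbitrarily varying wiretap channels whose jammer has a channel output of its own and chooses each state from its past observations. Such a jammer can use the states to report to the eavesdropper. Sender and receiver share unlimited correlated randomness, which the eavesdropper knows and the jammer does not, and the leakage is averaged over this randomness. We prove single-letter lower and upper bounds on the secrecy capacity of every such channel. The bounds coincide whenever there is a worst channel to the receiver in the less noisy order, in particular whenever that channel does not depend on the state. The channels to the eavesdropper and the jammer may be arbitrary. In this case compress-and-forward relaying is an optimal attack, and the capacity is computable. The formula contains a coding layer that uses up the jammer's relaying capacity, and we show that this layer cannot be omitted.
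\end{abstract}

\section{Introduction}

This paper connects the arbitrarily varying wiretap channel (AVWC) with the relay channel. In an AVWC, a sender transmits to a receiver while a jammer selects the channel state for each symbol and an eavesdropper observes a second output. The standard jammer selects its states without having heard anything. We give it a third output. If $x^n$ is sent, then the receiver, the eavesdropper and the jammer obtain $y^n$, $z^n$ and $o^n$ with probability
\begin{equation}\label{eq:channel}
  \prod_{i=1}^nN_{s_i}(y_i,z_i,o_i|x_i),\qquad s_i=\sigma_i(o_1,\ldots,o_{i-1}).
\end{equation}
All alphabets are finite, and the functions $\sigma_i$ are unknown to sender and receiver. The observation $o_i$ may be the input, a noisy copy of it, or one of the other outputs.

A jammer that listens has two uses for the states. It can disturb the receiver, and it can signal to the eavesdropper what it has heard. In the second role it is a relay working for the eavesdropper. Secrecy has to hold against every relaying strategy, although the capacity of the general relay channel is not known.

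We use correlated random codes. Sender and receiver share a random variable $G$ that selects the code, and the eavesdropper learns $G$ while the jammer does not. Wiese, N\"otzel and Boche \cite{WNB} consider two strong secrecy criteria for such codes. For a uniform message $M$ and jamming strategies $\sigma$, the \emph{mean} and the \emph{maximal} criterion ask that
\[
  \max_\sigma I(M\wedge Z^n|G)\qquad\text{and}\qquad\max_\sigma\max_\gamma I(M\wedge Z^n|G=\gamma),
\]
respectively, tend to zero. For a jammer that hears nothing, they show that the two capacities are equal and give a multi-letter formula. For a listening jammer the capacities differ. Our subject is the mean criterion, which is the one that lets the attack on secrecy depend on the random code but not on its realization.

Earlier results on the AVWC with a deaf jammer include \cite{MBL,BBS,NWB} and the single-letter formula of Goldfeld, Cuff and Permuter for type constrained states \cite{GCP}. Security notions for more general families of channels are compared in \cite{BCCG}. Two works are closest to our model. Janda, Wiese, Jorswieck and Boche \cite{JWJB} let the jammer know the whole codeword in advance, and assume a best channel to the eavesdropper. Yuksel, Liu and Erkip \cite{YLE} study a game between a source and a relay that helps the eavesdropper, for Gaussian channels and particular classes of strategies.

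Our main result is a pair of single-letter bounds on the mean secrecy capacity of \eqref{eq:channel}. They differ only in the position of a minimization over the receiver's channel. They therefore give the capacity if one of the receiver's averaged channels is worst in the less noisy order. With $Y$ the output of that channel, the capacity is
\begin{equation}\label{eq:intro}
  \sup_{Q,T,U,X}\ \min_{S,A}\ \max\Bigl\{I(U\wedge Y|T)-I(U\wedge Z,A|S,T),\ \ I(U\wedge Y|Q)-I(U,S\wedge Z|Q)+I(O\wedge A|U,S,Z)\Bigr\}.
\end{equation}
Here $Q,T,U$ are nested auxiliary variables of the sender, $S$ is an independent state, and $A$ is a quantization of the jammer's observation. No degradedness and no best channel to the eavesdropper are assumed. For general channels to the receiver, we do not know whether the bounds meet.

For $T=Q$, the expression \eqref{eq:intro} subtracts the compress-and-forward rate \cite{CEG,EMZ} from the receiver's mutual information. Compress-and-forward is known to be optimal in some models of oblivious relaying, where the codebook is required to be drawn i.i.d.\ and is hidden from the relay \cite{SSSK,SES}. Those results do not give a converse here. Our sender is the relay's opponent and may use any code, including one whose statistics change over time so that relaying capacity is never available when it is needed. Indeed, we show that the choice $T=Q$ can be strictly suboptimal.

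The achievability proof uses random binning as in \cite{YAG}. Its main ingredient is an exponential bound on what any causal jammer can reveal about two layers of an i.i.d.\ input at once. We derive it with the change of measure method of Tyagi and Watanabe \cite{TW} and an auxiliary variable similar to that of causal state communication \cite{CKM}.

For the converse, we construct a finite list of attacks that does not depend on the code. A minimax argument gives a path of quantizers, along which the jammer moves as time passes. A fixed point argument shows that, for every code, some schedule along this path balances the descriptions against the relaying capacity that remains. The attacks are implemented by a tree version of the Poisson matching technique of Li and Anantharam \cite{LA}; see \cite{LL} for a related network version.

\textit{Paper outline:} Section II fixes the notation. Section III defines the model and states the main theorem, which is discussed in Section IV. Section V treats the auxiliary problem of a jammer facing an i.i.d.\ input. Sections VI and VII prove achievability and the converse, and Section VIII concludes. The appendices contain the remaining proofs.

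\section{Notation and Basic Definitions}

Logarithms are to base 2, and $h$ is the binary entropy. The set of distributions on a finite set $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\lVert\cdot\rVert$ is the $\ell_1$ norm. We write $X^{<i}=(X_1,\ldots,X_{i-1})$, $X^{>i}=(X_{i+1},\ldots,X_n)$ and $\imath(X|Y)=-\log P_{X|Y}(X|Y)$.

Two standard facts are used repeatedly. The first is the identity behind the converse of \cite{CK}:
\begin{equation}\label{eq:tele}
  H(Y^n)-H(Z^n)=\sum_{i=1}^n\bigl[H(Y_i|Y^{<i},Z^{>i})-H(Z_i|Y^{<i},Z^{>i})\bigr].
\end{equation}
It holds for any two random sequences, also conditionally, because the sum telescopes. The second is the continuity of conditional entropy \cite{AF}. If two distributions on $\mathcal X\times\mathcal Y$ are at distance at most $\delta\leq1/2$, then their values of $H(X|Y)$ differ by at most
\begin{equation}\label{eq:AF}
  4\delta\log|\mathcal X|+2h(\delta),
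\end{equation}
whatever the size of $\mathcal Y$.

\section{Arbitrarily Varying Wiretap Channels with a Listening Jammer}

Let $\mathcal X,\mathcal Y,\mathcal Z,\mathcal O,\mathcal S$ be finite sets. An \emph{AVWC with a listening jammer} is a family $\mathfrak N=\{N_s:s\in\mathcal S\}$ of stochastic matrices $N_s:\mathcal X\to\mathcal P(\mathcal Y\times\mathcal Z\times\mathcal O)$. We denote the marginals by $W_s(y|x)$ and $V_s(z,o|x)$, and put $W_q=\sum_sq(s)W_s$ for $q\in\mathcal P(\mathcal S)$. A \emph{jamming strategy} $\sigma$ is a sequence of maps $\sigma_i:\mathcal O^{i-1}\to\mathcal S$. It defines the channel \eqref{eq:channel}.

A \emph{correlated random $(n,J_n)$-code} consists of a finitely supported random variable $G$ and, for each of its values, a stochastic encoder $\{1,\ldots,J_n\}\to\mathcal P(\mathcal X^n)$ and a decoder $\mathcal Y^n\to\{1,\ldots,J_n\}$. The message $M$ is uniform and independent of $G$. With $\hat M$ the decoder output, let
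\[
  e_n=\max_\sigma\mathbb P[\hat M\neq M],\qquad\ell_n=\max_\sigma I(M\wedge Z^n|G).
\]
These quantities also control randomized strategies. If $\sigma$ is selected by a random variable $\omega$ independent of $(G,M,X^n)$, then the error probability is at most $e_n$ and $I(M\wedge Z^n|G,\omega)\leq\ell_n$.

\begin{defn}
A number $R\geq0$ is an \emph{achievable mean secrecy rate} if there are correlated random $(n,J_n)$-codes with $\liminf\frac1n\log J_n\geq R$, $e_n\to0$ and $\ell_n\to0$. The supremum of these rates is $\Cm(\mathfrak N)$. The \emph{maximal secrecy capacity} $\Cx(\mathfrak N)$ is defined in the same way, with $\max_\sigma\max_\gamma I(M\wedge Z^n|G=\gamma)$ in place of $\ell_n$.
\end{defn}

An \emph{input law} $P$ is the distribution of finite random variables $(Q,T,U,X)$ such that $X$ takes values in $\mathcal X$, $T$ is a function of $U$, and $Q$ is a function of $T$. A \emph{relay law} is a stochastic matrix of the form
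\[
  \kappa(s,a|o)=r(s)K(a|s,o),
\]
where $r\in\mathcal P(\mathcal S)$ and $a$ ranges over a finite set $\mathcal A$. An \emph{attack law} is a pair $\theta=(q,\kappa)$ with $q\in\mathcal P(\mathcal S)$. Given $P$ and $\theta$, let $(U,X,Y_q,S,Z,O,A)$ have the distribution
\begin{equation}\label{eq:joint}
  P(u,x)\,W_q(y|x)\,V_s(z,o|x)\,\kappa(s,a|o).
\end{equation}
In particular, $S$ has law $r$ and is independent of $(U,X)$. Define
\begin{align*}
  \alpha_1(P,q)&=I(U\wedge Y_q|T),&\beta_1(P,\kappa)&=I(U\wedge Z,A|S,T),\\
  \alpha_2(P,q)&=I(U\wedge Y_q|Q),&\beta_2(P,\kappa)&=I(U,S\wedge Z|Q)-I(O\wedge A|U,S,Z),
\end{align*}
and $F_j(P,\theta)=\alpha_j(P,q)-\beta_j(P,\kappa)$. Finally, set
\[
  \Rl(\mathfrak N)=\sup_P\inf_\kappa\max_{j=1,2}\min_qF_j(P,(q,\kappa)),\qquad
  \Ru(\mathfrak N)=\sup_P\inf_\kappa\min_q\max_{j=1,2}F_j(P,(q,\kappa)).
\]
Both numbers are nonnegative, since $F_1=0$ for constant $U$.

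\begin{defn}
$\mathfrak N$ has a \emph{worst channel to the receiver} if there is a $q_*\in\mathcal P(\mathcal S)$ such that $I(U\wedge Y_q)\geq I(U\wedge Y_{q_*})$ for all $q$ and all distributions of $(U,X)$.
\end{defn}

\begin{thm}\label{thm:main}
Every AVWC with a listening jammer satisfies
\[
  \Rl(\mathfrak N)\leq\Cm(\mathfrak N)\leq\Ru(\mathfrak N).
\]
If there is a worst channel to the receiver, then all three numbers equal \eqref{eq:intro} with $Y=Y_{q_*}$.
\end{thm}

The second assertion follows from the first, because $q_*$ minimizes $\alpha_1$ and $\alpha_2$ simultaneously.

\begin{rem}
\begin{enumerate}
  \item The codes for the lower bound have exponentially small $e_n$ and $\ell_n$, and their $G$ can be described with $O(n)$ bits. The upper bound only needs $e_n\to0$ and $\ell_n=o(n)$.
  \item A worst channel exists if $W_s$ does not depend on $s$. It also exists if, for instance, the $W_s$ are erasure channels, or binary symmetric channels.
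  \item A jammer that also sees $x_i$ before choosing $s_i$ is covered by including $X$ in $O$ and taking the maps $\mathcal X\to\mathcal S$ as states. The hypothesis of a worst channel then refers to this larger state set.
\end{enumerate}
\end{rem}

\section{Discussion of Theorem \ref{thm:main}}

\subsection{Computability and continuity}

Write $\tilde Z=(S,Z,A)$. This is what the eavesdropper would see if the jammer's report always arrived. Since $\E\log\kappa(S,A|O)=-H(S)-H(A|S,O)$, we have
\begin{align}
  F_1&=\bigl[H(Y_q|T)-H(\tilde Z|T)\bigr]-\bigl[H(Y_q|U)-H(\tilde Z|U)\bigr],\label{eq:F1}\\
  F_2&=\bigl[H(Y_q|Q)-H(Z|Q)\bigr]-\bigl[H(Y_q|U)-H(\tilde Z|U)\bigr]+\E\log\kappa(S,A|O).\label{eq:F2}
\end{align}
The \emph{mixture} of input laws $P_l$ with weights $\pi_l$ is obtained by drawing $l$ from $\pi$ and including it in $Q$, $T$ and $U$. The mixture of attack laws $(q_l,\kappa_l)$ is given by $q=\sum_l\pi_lq_l$ and $\kappa(s,(l,a)|o)=\pi_l\kappa_l(s,a|o)$.

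\begin{lem}\label{lem:basic}
\begin{enumerate}
  \item For given $P$, every relay law can be replaced by one with $|\mathcal A|\leq|\mathcal O|+2$ and the same $\beta_1,\beta_2$.
  \item For fixed channel alphabets and fixed $\mathcal A$, the $F_j$ are bounded and uniformly continuous in $(\theta,\mathfrak N)$, uniformly in $P$.
  \item At a mixture of input laws, $F_j$ equals the corresponding weighted average. At a mixture of attack laws, it is at most the weighted average.
\end{enumerate}
\end{lem}

We have no exact cardinality bound for the sender's variables. An approximate one is enough for computation.

\begin{cor}\label{cor:comp}
$\Ru(\mathfrak N)$ is continuous in $\mathfrak N$ and can be computed to any prescribed accuracy. The same therefore holds for $\Cm$ on the class of channels with a worst channel to the receiver.
\end{cor}

Lemma \ref{lem:basic} and Corollary \ref{cor:comp} are proved in Appendix \ref{app:basic}. The other statements of this section are proved in Appendix \ref{app:examples}.

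\subsection{The price of listening and the two secrecy criteria}

\begin{cor}\label{cor:special}
\begin{enumerate}
  \item If $Y=O=X$, then
  \[
    \Cm(\mathfrak N)=\max\Bigl\{0,\ \min_r\max_{P_X}\bigl[H(X)-I(X,S\wedge Z)\bigr]\Bigr\}.
  \]
  \item If $O$ is a function of $(S,Z)$, then both bounds of Theorem \ref{thm:main} equal $\min_{q,r}\sup_{P_{UX}}[I(U\wedge Y_q)-I(U\wedge Z|S)]$.
\end{enumerate}
\end{cor}

In the second case, which includes the model of \cite{WNB}, the jammer has nothing new to report. Comparing the two cases for a noiseless receiver shows the effect of listening to the input. The sender loses $I(X,S\wedge Z)$ instead of $I(X\wedge Z|S)$.

\begin{prop}\label{prop:criteria}
Let $Y=O=X$, $|\mathcal X|\geq2$ and $Z=S\in\{0,1\}$. Then $\Cm(\mathfrak N)=\log|\mathcal X|-1$ and $\Cx(\mathfrak N)=0$.
\end{prop}

Thus the equality of the two capacities in \cite{WNB} depends on the jammer being deaf.

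\subsection{The middle layer}\label{sec:layer}

In our code, $Q^n$ is part of $G$ and is therefore public. The sequence $T^n$ is decoded by the receiver and is not given to the eavesdropper. Either the jammer spends relaying capacity on revealing it, or it adds to the eavesdropper's uncertainty.

To see that this matters, fix $0<\nu<1/2$ and let $\mathcal X=\{0,1\}$. In every state, let $X\to Y$ be the erasure channel with erasure probability $h(\nu)$, and let $X\to O$ be the binary symmetric channel with crossover probability $\nu$. Let $Z$ be generated from the state alone, through an independent channel of capacity $c$.

\begin{prop}\label{prop:layer}
For a suitable $c\in(0,1)$, the capacity $\Cm$ of this channel is strictly larger than the value of \eqref{eq:intro} under the restriction $T=Q$.
\end{prop}

\section{The Jammer Against a Memoryless Input}

Fix an input law $P$. In the \emph{source experiment}, the $(Q_i,T_i,U_i,X_i)$ are i.i.d.\ with law $P$, and $X^n$ is sent through \eqref{eq:channel}. The following lemma says that no strategy reveals more than a single relay law does, simultaneously for an eavesdropper that knows $T^n$ and for one that knows only $Q^n$.

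\begin{lem}\label{lem:relay}
Let $t_1,t_2$ satisfy $\sup_\kappa\min_j[\beta_j(P,\kappa)-t_j]<0$. There is a $c_0>0$ such that, for all $n$ and $\sigma$, the event
\begin{equation}\label{eq:event}
  \imath(U^n|T^n,Z^n)\leq n\bigl(H_P(U|T)-t_1\bigr)\quad\text{and}\quad\imath(U^n|Q^n,Z^n)\leq n\bigl(H_P(U|Q)-t_2\bigr)
\end{equation}
has probability at most $2^{-c_0n}$ in the source experiment.
\end{lem}

\begin{IEEEproof}
Suppose that the event has probability $2^{-n\delta}>0$. We construct a relay law with $\beta_j\geq t_j-\psi(\delta)$ for both $j$, where $\psi$ depends only on the alphabets of $P$ and $\mathfrak N$, and $\psi(\delta)\to0$ as $\delta\to0$. The hypothesis then bounds $\delta$ from below.

Put $B_i=(U_i,Z_i)$ and $B_i'=(T_i,Z_i)$. The law of $(O^n,B^n)$ has the form $\prod_ip(o_i|s_i)p(b_i|s_i,o_i)$, where $s_i=\sigma_i(o^{<i})$ and $p$ is determined by $P$ and the $V_s$. Condition this law on \eqref{eq:event}. Until further notice, entropies and expectations refer to the conditioned law. Its divergence from the original law is $n\delta$. By the chain rule,
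\begin{equation}\label{eq:div}
  n\delta=\sum_i\bigl[-\E\log p(O_i|S_i)-H(O_i|O^{<i})\bigr]+\sum_i\bigl[-\E\log p(B_i|S_i,O_i)-H(B_i|O^n,B^{>i})\bigr],
\end{equation}
and both sums are nonnegative.

Let $A_i=(O^{<i},B^{>i})$ and $A_i'=(O^{<i},(B')^{>i})$. Then $A_i$ determines $A_i'$, which determines $S_i$. With an independent uniform time index $i_0$, put $(S,O,B)=(S_{i_0},O_{i_0},B_{i_0})$ and $A=(i_0,A_{i_0})$. Since entropy is at most cross entropy, \eqref{eq:div} gives
\begin{equation}\label{eq:approx}
  H(O^n)\geq nH(O|S)-n\delta,\qquad\sum_iI(B_i\wedge A_i|S_i,O_i)\leq n\delta.
\end{equation}
Define $\kappa$ by $r=P_S$ and $K=P_{A|SO}$. Let $P^*(s,o,b,a)=p(o|s)p(b|s,o)\kappa(s,a|o)$, which is a marginal of \eqref{eq:joint}. Again by \eqref{eq:div},
\begin{equation}\label{eq:close}
  D(P_{SOBA}\Vert P^*)=\bigl[-\E\log p(O|S)-H(O|S)\bigr]+\bigl[-\E\log p(B|S,O)-H(B|S,O,A)\bigr]\leq\delta.
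\end{equation}

Apply \eqref{eq:tele} to the pairs $(O^n,B^n)$ and $(O^n,(B')^n)$ and subtract. This yields
\[
  H(U^n|T^n,Z^n)=\sum_i\bigl[H(B_i|B_i',A_i)+I(O_i\wedge A_i|A_i')-I(B_i'\wedge A_i|A_i')\bigr].
\]
Here
\[
  I(B_i'\wedge A_i|A_i')-I(O_i\wedge A_i|A_i')\leq I(B_i'\wedge A_i|O_i,A_i')\leq I(B_i\wedge A_i|S_i,O_i).
\]
Together with \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:b1}
  \tfrac1nH(U^n|T^n,Z^n)\geq H(U|T,S,Z,A)-\delta.
\end{equation}
Next, $H(U^n|Q^n,Z^n)=H(B^n)-H(Q^n,Z^n)$. By \eqref{eq:tele}, \eqref{eq:approx} and subadditivity,
\begin{equation}\label{eq:b2}
  \tfrac1nH(U^n|Q^n,Z^n)\geq H(O|S)+H(B|S,A)-H(O|S,A)-H(Q,Z)-\delta.
\end{equation}

By \eqref{eq:event} and the cross entropy bound, the left-hand sides of \eqref{eq:b1} and \eqref{eq:b2} are at most $H_P(U|T)-t_1$ and $H_P(U|Q)-t_2$. On the right-hand sides, $A$ appears only as a condition. By \eqref{eq:close}, Pinsker's inequality and \eqref{eq:AF}, we may evaluate them under $P^*$, at a cost that vanishes with $\delta$ uniformly in $n$ and $\sigma$.

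Under $P^*$, the entropy in \eqref{eq:b1} equals $H_P(U|T)-\beta_1$. By the Markov chain $A-(S,O)-B$, the combination of entropies in \eqref{eq:b2} equals
\[
  H(U,Z|S)+I(O\wedge A|U,S,Z)-H(Q,Z)=H_P(U|Q)-\beta_2.
\]
Hence $\beta_j\geq t_j-\psi(\delta)$ for both $j$.
\end{IEEEproof}

\section{Proof of the Achievability Part of Theorem \ref{thm:main}}

Let $0<R<\Rl(\mathfrak N)$. Choose $P$ and $\varepsilon>0$ such that, with $a_j=\min_q\alpha_j(P,q)$,
\begin{equation}\label{eq:margin}
  \inf_\kappa\max_j[a_j-\beta_j(P,\kappa)]\geq R+6\varepsilon.
\end{equation}
Set
\begin{align*}
  \rho_1&=H(U|T)-a_1+\varepsilon=\max_qH(U|T,Y_q)+\varepsilon,\\
  \rho_2&=H(U|Q)-a_2+\varepsilon=\max_qH(U|Q,Y_q)+\varepsilon.
\end{align*}
Then $\rho_2\geq\rho_1$. Draw three functions from two-universal families, independently of each other and of the source experiment. The function $f_1$ maps $U$-sequences to $\lceil2^{n\rho_1}\rceil$ values, $f_2$ maps $T$-sequences to $\lceil2^{n(\rho_2-\rho_1)}\rceil$ values, and $f_3$ maps $U$-sequences to $J_n=\lceil2^{nR}\rceil$ values. Define
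\[
  G=\bigl(f_1,f_2,f_3,Q^n,f_1(U^n),f_2(T^n)\bigr),\qquad M'=f_3(U^n).
\]
We show that $M'$ is decodable and secret, and then turn the experiment into a code. All estimates are uniform in $\sigma$.

\subsection{Reliability}

Given everything before time $i$, the state $S_i$ is fixed, $(U_i,X_i)$ has law $P$, and $Y_i$ is generated by $W_{S_i}$. Fix $\delta>0$. By Azuma's inequality, except with exponentially small probability, the joint type of $(U^n,Y^n)$ is within $\delta$ of $P_{UY_q}$, where $q$ is the type of $S^n$.

The receiver lists all $u^n$ that are consistent with $Q^n$ and whose joint type with $Y^n$ is within $\delta$ of $P_{UY_q}$ for some $q$. By type counting, for small $\delta$ and large $n$, the list has at most $2^{n(\rho_2-\varepsilon/2)}$ members. At most $2^{n(\rho_1-\varepsilon/2)}$ of them have any given $T$-sequence. The receiver looks for a unique member with the hash values recorded in $G$, and applies $f_3$ to it.

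The functions are independent of $(U^n,Y^n)$. A wrong member therefore passes the test with probability at most $2^{-n\rho_1}$ if its $T$-sequence is the true one, and at most $2^{-n\rho_2}$ otherwise. So the error probability is exponentially small.

\subsection{Secrecy}

For arbitrary finite random variables $X,Y,Y'$ and a function $f$ with at most $v$ values, Markov's inequality shows that each of
\[
  \imath(X|Y,f(X))\geq\imath(X|Y)-\log v-n\varepsilon,\qquad\imath(X|Y)\geq\imath(X|Y,Y')-n\varepsilon
\]
fails with probability at most $2^{-n\varepsilon}$. Fix $f_1$ and $f_2$, and let $\Xi=(Z^n,Q^n,f_1(U^n),f_2(T^n))$. Except with probability $3\cdot2^{-n\varepsilon}$, we have both
\begin{align*}
  \imath(U^n|\Xi)&\geq\imath(U^n|T^n,Z^n,f_1(U^n))-n\varepsilon\geq\imath(U^n|T^n,Z^n)-n\rho_1-2n\varepsilon-1,\\
  \imath(U^n|\Xi)&\geq\imath(U^n|Q^n,Z^n)-n\rho_2-n\varepsilon-2.
\end{align*}
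By \eqref{eq:margin}, Lemma \ref{lem:relay} applies with $t_j=a_j-R-5\varepsilon$. The thresholds in \eqref{eq:event} are then $n(\rho_j+R+4\varepsilon)$. Hence, for large $n$, we have $\imath(U^n|\Xi)\geq\log J_n+n\varepsilon$ except with exponentially small probability.

Remove the exceptional part of the distribution and apply the leftover hash lemma \cite{HILL} to $f_3$. With $P_M$ the uniform distribution, this gives
\begin{equation}\label{eq:hash}
  \lVert P_{M'GZ^n}-P_M\otimes P_{GZ^n}\rVert\leq\delta_n:=2\bigl(2^{-c_0n}+3\cdot2^{-n\varepsilon}\bigr)+2^{-n\varepsilon/2}.
\end{equation}

\subsection{Synthesis of reliability and secrecy}

Let the correlated randomness have the law of $G$, which does not depend on $\sigma$. To send the message $j$, the encoder draws $X^n$ from its conditional law given $G$ and $M'=j$. If that condition has probability zero, it sends an arbitrary word. The decoder is the one described above.

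By \eqref{eq:hash}, the laws of $(G,M)$ and $(G,M')$ are within $\delta_n$ of each other. The input and all outputs are generated from these pairs by the same stochastic matrix. So $e_n$ is exponentially small, and the law of $(M,G,Z^n)$ is within $2\delta_n$ of one under which $M$ is uniform and independent of $(G,Z^n)$. By \eqref{eq:AF}, $\ell_n$ is exponentially small too. Thus $R$ is achievable.

\section{The Converse}

Write $\Ru=\Ru(\mathfrak N)$, and fix $\varepsilon>0$ and a positive integer $k$. Constants in $O(\cdot)$ may depend on $\mathfrak N$, $\varepsilon$ and $k$, but not on $n$ or the code.

\subsection{A path of attack laws}

\begin{lem}\label{lem:path}
There is a continuous path $(\theta_\lambda)_{0\leq\lambda\leq1}$ of attack laws with a common alphabet $\mathcal A$ such that, for all $P$ and $\lambda$,
\[
  (1-\lambda)F_1(P,\theta_\lambda)+\lambda F_2(P,\theta_\lambda)\leq\Ru+2\varepsilon.
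\]
\end{lem}

\begin{IEEEproof}
By Lemma \ref{lem:basic}, there are attack laws $\theta^1,\ldots,\theta^L$ such that $\min_l\max_jF_j(P,\theta^l)\leq\Ru+\varepsilon$ for all $P$. Fix $\lambda$. As $P$ varies, the vectors $v\in\mathbb R^L$ with
\[
  v_l=(1-\lambda)F_1(P,\theta^l)+\lambda F_2(P,\theta^l)
\]
form a convex set, by the same lemma. This set misses the open orthant $\{v:\min_lv_l>\Ru+\varepsilon\}$. A separating hyperplane gives a probability vector $\pi(\lambda)$ with $\sum_l\pi_l(\lambda)v_l\leq\Ru+\varepsilon$ for all $P$.

Keep these vectors on a fine finite grid of values of $\lambda$ and interpolate linearly between them. The $F_j$ are bounded, so this costs at most $\varepsilon$. Let $\theta_\lambda$ be the mixture of the $\theta^l$ with weights $\pi(\lambda)$, and apply Lemma \ref{lem:basic}-3).
\end{IEEEproof}

\subsection{Choosing a schedule}

Divide the $n$ time instants into $k$ consecutive blocks of length at most $m=\lceil n/k\rceil$. A \emph{schedule} is a distribution $\mu$ on $\{1,\ldots,k+1\}$. To each time $i$ in block $b$ it assigns the attack law
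\[
  (q_i,\kappa_i)=\theta_{\lambda_b},\qquad\lambda_b=\mu(\{1,\ldots,b\}).
\]
Let $(M,X^n)$ have any distribution, with $M$ finite but not necessarily uniform. In the \emph{reference experiment} for $\mu$, the tuples $(Y_i,S_i,Z_i,O_i,A_i)$ are independent given $(M,X^n)$, with laws $W_{q_i}(y|X_i)V_s(z,o|X_i)\kappa_i(s,a|o)$.

For $\tau\in\{1,\ldots,k+1\}$, let $Z_{\tau,i}=\tilde Z_i=(S_i,Z_i,A_i)$ in the blocks before $\tau$, and $Z_{\tau,i}=Z_i$ in the others. With $p$ denoting probability mass functions in the reference experiment, define
\begin{align}
  d_\tau&=\log p(Z_\tau^n)-\log p(\tilde Z^n)+\sum_{i\text{ in blocks }\geq\tau}\log\kappa_i(S_i,A_i|O_i),\label{eq:d}\\
  g_\tau(\mu)&=I(M\wedge Y^n)-I(M\wedge\tilde Z^n)+\E d_\tau.\label{eq:g}
\end{align}
Note that $d_{k+1}=0$. One may think of $d_\tau$ as the amount by which the reports from block $\tau$ onward exceed the relaying capacity left for them.

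\begin{lem}\label{lem:schedule}
There is a finite set $\mathcal M$ of schedules, independent of $n$, with the following property. For every distribution of $(M,X^n)$, some $\mu\in\mathcal M$ satisfies $\max_\tau g_\tau(\mu)\leq n(\Ru+3\varepsilon)$.
\end{lem}

\begin{IEEEproof}
Fix any schedule $\mu$. We have
\begin{equation}\label{eq:gent}
  g_\tau(\mu)=\bigl[H(Y^n)-H(Z_\tau^n)\bigr]-\bigl[H(Y^n|M)-H(\tilde Z^n|M)\bigr]+\sum_{i\text{ in blocks }\geq\tau}\E\log\kappa_i(S_i,A_i|O_i).
\end{equation}
Put
\[
  Q_i=(Y^{<i},Z^{>i}),\qquad T_{\tau,i}=(Y^{<i},Z_\tau^{>i}),\qquad U_i=(M,Y^{<i},\tilde Z^{>i}).
\]
These variables are nested, so $(Q_i,T_{\tau,i},U_i,X_i)$ has an input law $P_{\tau,i}$. Its joint distribution with the variables of time $i$ is of the form \eqref{eq:joint}. If $i$ lies in a block $b\geq\tau$, then $T_{\tau,i}=Q_i$.

Apply \eqref{eq:tele} to both brackets in \eqref{eq:gent}, and compare with \eqref{eq:F1} and \eqref{eq:F2}. A time $i$ in block $b$ contributes $F_1(P_{\tau,i},\theta_{\lambda_b})$ if $b<\tau$, and $F_2(P_{\tau,i},\theta_{\lambda_b})$ if $b\geq\tau$. The number $F_2(P_{\tau,i},\theta_{\lambda_b})$ is the same for every $\tau$, because $F_2$ does not involve $T$. When $\tau$ is drawn from $\mu$, the mean contribution of time $i$ is thus at most
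\[
  \max_\tau\bigl[(1-\lambda_b)F_1(P_{\tau,i},\theta_{\lambda_b})+\lambda_bF_2(P_{\tau,i},\theta_{\lambda_b})\bigr].
\]
By Lemma \ref{lem:path},
\begin{equation}\label{eq:avg}
  \sum_\tau\mu(\tau)g_\tau(\mu)\leq n(\Ru+2\varepsilon)\qquad\text{for every }\mu.
\end{equation}

The functions $g_\tau/n$ have a modulus of continuity that is independent of $n$ and of the distribution of $(M,X^n)$. To see this, change the attack law at one time $i$ after another, as in \cite{LS}. Each entropy in \eqref{eq:gent} changes only through the conditional entropy of its $i$-th symbol given the other symbols and, where present, $M$. That change is bounded by \eqref{eq:AF}. The summands of the last term are uniformly continuous as well.

Now map $\mu$ to the set of schedules supported on the maximizers of $\tau\mapsto g_\tau(\mu)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theor. At a fixed point, the left-hand side of \eqref{eq:avg} equals $\max_\tau g_\tau(\mu)$. Any sufficiently fine finite net of schedules can therefore serve as $\mathcal M$.
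\end{IEEEproof}

\subsection{From the reference experiment to an attack}

The eavesdropper does not observe $\tilde Z^n$. The next lemma shows how much of it a causal jammer can deliver.

\begin{lem}\label{lem:attack}
For each $n$ and $\mu$ there is a randomized jamming strategy, with randomness $\omega$, such that for every distribution of $(M,X^n)$
\[
  I(M\wedge Z^n|\omega)\geq I(M\wedge\tilde Z^n)-\E\max_\tau d_\tau-\Delta_n,\qquad\Delta_n=m\log|\mathcal S|+O(\log n).
\]
The right-hand side refers to the reference experiment. Neither the strategy nor $\Delta_n$ depends on the distribution of $(M,X^n)$.
\end{lem}

This bound involves $\E\max_\tau d_\tau$, whereas Lemma \ref{lem:schedule} controls $\max_\tau\E d_\tau$. For a general code these can be far apart. A short label removes the difference.

\begin{lem}\label{lem:label}
For every correlated random code there is a function $\Lambda$ of $(G,X^n)$ with $H(\Lambda)=O(\log n)$ and the following property. Put $G'=(G,\Lambda)$, and form $d_\tau$ with the conditional mass functions given $G'$. Then, for all $\mu\in\mathcal M$ and all $\tau$,
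\[
  \E\bigl|d_\tau-\E[d_\tau|G']\bigr|=O(\sqrt n).
\]
\end{lem}

These lemmas are proved in Appendices \ref{app:attack} and \ref{app:label}.

\subsection{Completion of the proof}

Consider codes with $e_n\to0$ and $\ell_n=o(n)$, and take $G'$ from Lemma \ref{lem:label}. Conditioning on $G'=\gamma$ changes only the distribution of $(M,X^n)$, so Lemmas \ref{lem:schedule} and \ref{lem:attack} apply to each $\gamma$. For $\mu\in\mathcal M$, define
\[
  \eta_\mu(\gamma)=H(M|Y^n,G'=\gamma)+I(M\wedge Z^n|\omega,G'=\gamma)+\sum_\tau\E\Bigl[\bigl|d_\tau-\E[d_\tau|G']\bigr|\Bigm|G'=\gamma\Bigr].
\]
The middle term refers to the attack of Lemma \ref{lem:attack}, and the others to the reference experiment. All terms are nonnegative.

In the reference experiment, $(G,M,Y^n)$ is distributed as under a jammer that draws independent states from the $q_i$. By Fano's inequality, the first term has mean at most $1+e_n\log J_n$. The second has mean at most
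\[
  I(M\wedge Z^n|\omega,G)+H(\Lambda)\leq\ell_n+O(\log n).
\]
The third has mean $O(\sqrt n)$. Hence $\E\eta_\mu(G')\leq e_n\log J_n+o(n)$.

By \eqref{eq:g} and Lemma \ref{lem:attack}, with $g_\tau$ computed given $G'=\gamma$,
\[
  H(M|G'=\gamma)\leq\max_\tau g_\tau(\mu)+\eta_\mu(\gamma)+\Delta_n.
\]
For each $\gamma$, choose $\mu$ by Lemma \ref{lem:schedule}, and bound $\eta_\mu(\gamma)$ by the sum over all of $\mathcal M$. Averaging over $\gamma$ gives
\[
  \log J_n-H(\Lambda)\leq H(M|G')\leq n(\Ru+3\varepsilon)+|\mathcal M|\bigl(e_n\log J_n+o(n)\bigr)+\Delta_n.
\]
Since $\mathcal M$ does not depend on $n$, we conclude that
\[
  \limsup_{n\to\infty}\frac1n\log J_n\leq\Ru+3\varepsilon+\frac{\log|\mathcal S|}k.
\]
As $\varepsilon$ and $k$ were arbitrary, Theorem \ref{thm:main} is proved.

\section{Discussion}

When there is a worst channel to the receiver, Theorem \ref{thm:main} identifies optimal strategies for both sides. The sender uses three nested layers. The jammer quantizes what it hears and forwards the result through the states. For every rate above capacity, a list of attacks whose size does not grow with the blocklength defeats all codes.

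Three questions remain. First, without a worst channel, different states may minimize $\alpha_1$ and $\alpha_2$. Our code provides for both, whereas our converse uses one state distribution for the two terms. Second, our code uses correlated randomness at a positive rate, and we have not determined how much is necessary. Third, causality enters Lemma \ref{lem:relay} through the product form of the law of $(O^n,B^n)$. The proof therefore does not cover a jammer that knows the whole codeword in advance.

\appendices

\section{Proofs of Lemma \ref{lem:basic} and Corollary \ref{cor:comp}}\label{app:basic}

For 1), fix $P$ and $r$. The $\beta_j$ depend on $K$ only through $H(U|T,S,Z,A)$ and $H(O|U,S,Z,A)$. Given $S=s$, both are averages over $a$ of functions of $P_{O|S=s,A=a}$. By Carath\'eodory's theorem, $|\mathcal O|+2$ values of $a$ suffice to preserve these two averages and $P_{O|S=s}$.

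Assertion 2) follows from \eqref{eq:F1}, \eqref{eq:F2}, \eqref{eq:AF} and the uniform continuity of $t\log t$ on $[0,1]$.

For 3), every term of $F_j$ is conditioned on $Q$, $T$ or $U$, which proves the statement on input laws. For attack laws, $\alpha_j$ is convex in $q$. Let $C$ be the mixing index, which is part of $A$. The pair $(C,S)$ is independent of $(U,X)$, and $C$ is independent of $(U,Z,O)$ given $S$. Therefore $\beta_1$ and $I(O\wedge A|U,S,Z)$ equal their weighted averages. Finally,
\[
  I(U,S\wedge Z|Q)=I(U,S,C\wedge Z|Q)\geq I(U,S\wedge Z|Q,C).
\]
This proves Lemma \ref{lem:basic}.

The continuity of $\Ru$ follows from 1) and 2). The moduli of continuity are explicit. We can therefore compute attack laws $\theta^1,\ldots,\theta^L$ such that $\sup_P\min_l\max_jF_j(P,\theta^l)$ is within $\varepsilon$ of $\Ru$.

Regard $P$ as a weighted tree with levels $Q,T,U$, whose nodes carry the conditional laws of $X$. By \eqref{eq:F1} and \eqref{eq:F2}, each of the $2L$ numbers $F_j(P,\theta^l)$ is the expected sum of functions of these laws along a random branch. Apply Carath\'eodory's theorem at every inner node, from the leaves upward, preserving the law of $X$ at the node and the $2L$ expected sums below it. At most $|\mathcal X|+2L$ children per node remain. So $U$ needs at most $(|\mathcal X|+2L)^3$ values, and a finite grid search approximates the supremum. This proves Corollary \ref{cor:comp}.

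\section{Proofs of Corollary \ref{cor:special} and Propositions \ref{prop:criteria} and \ref{prop:layer}}\label{app:examples}

\subsection{Proof of Corollary \ref{cor:special}}

In both parts, Fan's minimax theorem \cite{Fan} lets us exchange $\sup_P$ with a minimum over $r$ or $(q,r)$. It applies because the functions concerned are affine under mixtures of input laws, and convex and continuous on the compact set of the minimization.

For 1), the choice $U=(Q,X)$, $T=Q$ gives $F_2=H(X|Q)-I(X,S\wedge Z|Q)$, and hence the lower bound. For any $P$, the choice $A=X$ gives $F_1=0$ and
\[
  F_2=I(U\wedge X|Q)-I(U,S\wedge Z|Q)+H(X|U,S,Z)=H(X|Q)-I(X,S\wedge Z|Q).
\]
This yields the upper bound.

For 2), every relay law has $\beta_1=I(U\wedge Z|S,T)$. Keeping only $F_1$ shows that $\Rl$ is at least the stated number. For constant $A$ we also have $\beta_2\geq I(U\wedge Z|S,Q)$. Thus both $F_j$ are at most $\sup_{P_{UX}}[I(U\wedge Y_q)-I(U\wedge Z|S)]$, which bounds $\Ru$.

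\subsection{Proof of Proposition \ref{prop:criteria}}

The mean capacity follows from Corollary \ref{cor:special}. Now take codes with $J_n\to\infty$ and $e_n\to0$, and fix a value of $G$ whose error probability is at most $e_n$. Let $\omega$ consist of a uniform letter $x'$ and a uniformly random function $f$ from messages to bits. The jammer applies the decoder to $(X^{<n},x')$, obtains $\check M$, and sets $S_n=f(\check M)$. Then
\[
  \mathbb P[Z_n=f(M)]\geq\frac12+\frac{1-e_n}{2|\mathcal X|}.
\]
If $M$ in this event is replaced by an independent copy, the probability becomes $1/2+1/(2J_n)$. By Pinsker's inequality, $I(M\wedge Z_n|\omega)$ stays bounded away from zero. So the maximal criterion fails.

\subsection{Proof of Proposition \ref{prop:layer}}

Let $\phi(t)=I(X\wedge Y)-I(X\wedge O)$ for $P_X(1)=t$. The convexity in Mrs.\ Gerber's lemma \cite{WZ} gives $H(O)\leq h(\nu)+(1-h(\nu))h(t)$, so $\phi\geq0$. Moreover, $\phi$ is symmetric about $1/2$, vanishes at $0$ and $1/2$, and is positive for small $t>0$. Its maximum $\phi_*>0$ is therefore attained at some $t_*\in(0,1/2)$, and
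\[
  \chi:=\min_t\bigl[\phi_*-\phi(t)+(1-h(\nu))(1-h(t))\bigr]>0.
\]
Choose $\delta>0$ so small that $\delta+\delta/h(\nu)\leq\min\{\chi,1\}$ and $c:=1-\phi_*-\delta>0$.

First let $Q$ be constant and $T$ uniform on $\{t_*,1-t_*\}$. Let $\mathbb P[X=1|T]=T$ and $U=(T,X)$. For every relay law,
\[
  F_1=\phi_*+I(X\wedge O|T,S,A),\qquad F_2\geq\phi_*+\delta-H(O|X,S,A).
\]
Given $(T,S,A)=(t,s,a)$, the law of $(X,O)$ is proportional to $P(x|t)P(o|x)K(a|s,o)$. This $2\times2$ matrix has rank one only if $K(a|s,o)=0$ for one value of $o$. So $F_1=\phi_*$ forces $O$ to be a function of $(S,A)$, and then $F_2\geq\phi_*+\delta$. The infimum over relay laws is attained, by Lemma \ref{lem:basic}. Hence $\Cm>\phi_*$.

Now let $P$ be any input law with $T=Q$, and let $r$ achieve the capacity $c$. Put
\[
  v_1=\phi_*-\E\phi(\mathbb P[X=1|Q]),\qquad v_2=1-h(\nu)-I(X\wedge Y|Q).
\]
Then $0\leq v_1\leq\phi_*$, $v_2\geq0$ and $v_1+v_2\geq\chi$. Since $\phi\geq0$, we have $I(X\wedge Y|U)\geq I(X\wedge O|U)$. The choice $A=O$ therefore gives
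\[
  F_1\leq\phi_*-v_1,\qquad F_2\leq\phi_*+\delta-v_2.
\]
If $v_2\geq\delta$, both are at most $\phi_*$. Otherwise $v_1\geq\delta/h(\nu)$. A constant $A$ gives $F_1\leq1$ and $F_2\leq\phi_*+\delta-h(\nu)$. Mixing this relay law into the first with weight $\delta/h(\nu)$ again makes both $F_j$ at most $\phi_*$. So the restricted value of \eqref{eq:intro} is at most $\phi_*$.

\section{Proof of Lemma \ref{lem:attack}}\label{app:attack}

In this appendix, $\mathbf S_b,\mathbf O_b,\mathbf A_b$ denote the sequences of block $b$. We write $r_b$ and $K_b$ for the product extensions to that block of the two factors of its relay law.

\subsubsection{The strategy}

A \emph{path} is a sequence $\mathbf a=(\mathbf a_1,\ldots,\mathbf a_k)$ of blocks over $\mathcal A$. The randomness $\omega$ consists of the following independent variables. For each $b$ and each prefix $\mathbf a_{<b}$, it contains a state block $\mathbf S_b(\mathbf a_{<b})$ with law $r_b$. For each nonempty prefix $\mathbf a_{\leq b}$, it contains a standard exponential variable $\zeta(\mathbf a_{\leq b})$.

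In block $b$ the jammer uses the states $\mathbf S_b=\mathbf S_b(\mathbf A_{<b})$. After observing $\mathbf O_b$, it sets
\[
  \mathbf A_b=\operatorname*{arg\,min}_{\mathbf a_b}\frac{\zeta(\mathbf A_{<b},\mathbf a_b)}{K_b(\mathbf a_b|\mathbf S_b,\mathbf O_b)}.
\]
The states depend only on earlier blocks, so this is a randomized jamming strategy. Let $\xi_b$ be the value of the minimum, and let $K_b^*=K_b(\mathbf A_b|\mathbf S_b,\mathbf O_b)$.

The variables of $\omega$ used in block $b$ are independent of the input and of the earlier blocks. By the elementary properties of competing exponential variables, $\mathbf A_b$ has conditional law $K_b(\cdot|\mathbf S_b,\mathbf O_b)$, and $\xi_b$ is standard exponential. Thus $(M,X^n,S^n,Z^n,O^n,A^n)$ has exactly its law in the reference experiment.

Let $\mathcal F$ be generated by this tuple and $\xi_1,\ldots,\xi_k$. Given $\mathcal F$, we have $\zeta(\mathbf A_{\leq b})=\xi_bK_b^*$. For $\mathbf a_b\neq\mathbf A_b$, the variable $\zeta(\mathbf A_{<b},\mathbf a_b)$ is $\xi_bK_b(\mathbf a_b|\mathbf S_b,\mathbf O_b)$ plus a standard exponential variable. The variables of $\omega$ that were not used keep their laws. All these remaining variables are conditionally independent.

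\subsubsection{The eavesdropper's uncertainty about the path}

Let $\epsilon_0=|\mathcal A|^{-m}$ and $\Gamma=1+m\ln|\mathcal A|$. For a standard exponential $\zeta$, splitting the integral at $1-\epsilon_0$ shows that
\begin{equation}\label{eq:inv}
  \E\frac1{\zeta+\epsilon_0}\leq\Gamma.
\end{equation}
Write $\mathbf S(\mathbf a)$ for the states along a path. With $p$ the reference law of $(S^n,A^n,Z^n)$, define
\[
  w(\mathbf a)=\frac{p(\mathbf S(\mathbf a),\mathbf a,Z^n)}{\prod_{b=1}^kr_b(\mathbf S_b(\mathbf a_{<b}))\,(\zeta(\mathbf a_{\leq b})+\epsilon_0)}.
\]
These weights are functions of $(Z^n,\omega)$. The weight $w(\mathbf A)$ of the true path is almost surely positive and is $\mathcal F$-measurable. The cross entropy bound and Jensen's inequality give
\begin{equation}\label{eq:guess}
  H(A^n|Z^n,\omega)\leq\E\log\E\Bigl[\sum_{\mathbf a}\frac{w(\mathbf a)}{w(\mathbf A)}\Bigm|\mathcal F\Bigr].
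\end{equation}

Consider the paths that first differ from $\mathbf A$ in block $\tau\leq k$. Their states agree with the true ones up to and including block $\tau$. Their later states were not used, so averaging over them cancels the factors $r_b$ with $b>\tau$ and sums $p$ over these states. For $b\geq\tau$, the factor $1/(\zeta(\mathbf a_{\leq b})+\epsilon_0)$ has conditional mean at most $\Gamma$, by \eqref{eq:inv}. Summing $p$ over the paths as well leaves at most
\[
  p(\mathbf S_{\leq\tau},\mathbf A_{<\tau},Z^n)\leq p(Z_\tau^n).
\]
The contribution of these paths to the conditional expectation in \eqref{eq:guess} is therefore at most
\[
  \Gamma^k\,\frac{p(Z_\tau^n)}{p(\tilde Z^n)}\prod_{b>\tau}r_b(\mathbf S_b)\prod_{b\geq\tau}(\xi_bK_b^*+\epsilon_0)
  =\frac{\Gamma^k\,2^{d_\tau}}{r_\tau(\mathbf S_\tau)}\prod_{b\geq\tau}\Bigl(\xi_b+\frac{\epsilon_0}{K_b^*}\Bigr).
\]
The true path contributes $1=2^{d_{k+1}}$. So the conditional expectation is at most
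\[
  2^{\max_\tau d_\tau}\,\Gamma^k\Bigl(1+\sum_{b=1}^k\frac1{r_b(\mathbf S_b)}\Bigr)\prod_{b=1}^k\Bigl(1+\xi_b+\frac{\epsilon_0}{K_b^*}\Bigr).
\]
We have $\E[1/r_b(\mathbf S_b)]\leq|\mathcal S|^m$ and $\E[1/K_b^*]\leq|\mathcal A|^m$. Take logarithms and apply Jensen's inequality to each bracket. This gives
\[
  H(A^n|Z^n,\omega)\leq\E\max_\tau d_\tau+\Delta_n,\qquad\Delta_n:=m\log|\mathcal S|+k\log(3\Gamma)+\log(k+1).
\]

\subsubsection{Conclusion}

The states are a function of $(A^n,\omega)$, and $\omega$ is independent of $M$. Hence
\[
  I(M\wedge\tilde Z^n)\leq I(M\wedge Z^n,A^n|\omega)\leq I(M\wedge Z^n|\omega)+H(A^n|Z^n,\omega),
\]
which proves the lemma.

\section{Proof of Lemma \ref{lem:label}}\label{app:label}

Fix $\mu$ and $\tau$, and let $\hat d$ be \eqref{eq:d} formed with the mass functions given $G$. We first show that $\hat d$ is concentrated given $(G,X^n)$. A similar use of variance bounds for output densities appears in \cite{PV}.

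Let $B^n$ be either $Z_\tau^n$ or $\tilde Z^n$. Given $(G,X^n)$, its symbols are independent. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the conditional variance of a function $f(B^n)$ by the conditional mean of $\sum_i(f-f_i)^2$, for any functions $f_i$ that do not depend on $B_i$. Take $f=\log p(B^n|G)$ and $f_i=\log p(B^{<i},B^{>i}|G)$. Then
\[
  \E\operatorname{Var}(f|G,X^n)\leq\sum_i\E\bigl[\imath(B_i|B^{<i},B^{>i},G)^2\bigr]=O(n),
\]
because $t\log^2t$ is bounded on $[0,1]$ and the alphabet of $B_i$ is fixed. For the same reason, the terms $\log\kappa_i(S_i,A_i|O_i)$ have bounded second moments, and they too are conditionally independent. Consequently, the integer
\[
  \Lambda_{\mu,\tau}=\bigl\lfloor\E[\hat d\,|G,X^n]\bigr\rfloor
\]
satisfies $\E|\hat d-\Lambda_{\mu,\tau}|=O(\sqrt n)$.

Since $\E|\hat d|=O(n)$, we have $\E|\Lambda_{\mu,\tau}|=O(n)$. Comparison with a two-sided geometric distribution then gives $H(\Lambda_{\mu,\tau})=O(\log n)$. Let $\Lambda$ be the collection of these integers for all $\mu\in\mathcal M$ and all $\tau$. Then $H(\Lambda)=O(\log n)$.

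Finally, by Bayes' rule,
\[
  \E\bigl|\log p(B^n|G')-\log p(B^n|G)\bigr|=\E\bigl|\imath(\Lambda|G)-\imath(\Lambda|B^n,G)\bigr|\leq2H(\Lambda).
\]
Thus $\E|d_\tau-\hat d|=O(\log n)$, and so $\E|d_\tau-\Lambda_{\mu,\tau}|=O(\sqrt n)$. As $\Lambda_{\mu,\tau}$ is a function of $G'$, we obtain
\[
  \E\bigl|d_\tau-\E[d_\tau|G']\bigr|\leq2\,\E|d_\tau-\Lambda_{\mu,\tau}|=O(\sqrt n).
\]

\begin{thebibliography}{99}

\bibitem{WNB} M.~Wiese, J.~N\"otzel, and H.~Boche, ``A channel under simultaneous jamming and eavesdropping attack---correlated random coding capacities under strong secrecy criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1410.8078.

\bibitem{MBL} E.~MolavianJazi, M.~Bloch, and J.~N. Laneman, ``Arbitrary jamming can preclude secure communication,'' in \emph{Proc. 47th Allerton Conf.}, 2009.

\bibitem{BBS} I.~Bjelakovi\'c, H.~Boche, and J.~Sommerfeld, ``Capacity results for arbitrarily varying wiretap channels,'' arXiv:1209.5213.

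\bibitem{NWB} J.~N\"otzel, M.~Wiese, and H.~Boche, ``The arbitrarily varying wiretap channel---secret randomness, stability and super-activation,'' arXiv:1501.07439.

\bibitem{GCP} Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Arbitrarily varying wiretap channels with type constrained states,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1601.03660.

\bibitem{BCCG} H.~Boche, N.~Cai, Y.~Chen, and M.~Geitz, ``Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels,'' arXiv:2605.06751.

\bibitem{JWJB} C.~R. Janda, M.~Wiese, E.~A. Jorswieck, and H.~Boche, ``Arbitrarily varying wiretap channels with non-causal side information at the jammer,'' arXiv:2001.03035.

\bibitem{YLE} M.~Yuksel, X.~Liu, and E.~Erkip, ``A secure communication game with a relay helping the eavesdropper,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, 2011.

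\bibitem{CEG} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{EMZ} A.~El~Gamal, M.~Mohseni, and S.~Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{SSSK} A.~Sanderovich, S.~Shamai, Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{SES} O.~Simeone, E.~Erkip, and S.~Shamai, ``On codebook information for interference relay channels with out-of-band relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

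\bibitem{CKM} C.~Choudhuri, Y.-H. Kim, and U.~Mitra, ``Causal state communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{LL} Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{AF} R.~Alicki and M.~Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A}, vol.~37, 2004.

\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol.~28, 1999.

\bibitem{LS} D.~Leung and G.~Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol.~292, 2009.

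\bibitem{Fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, 1953.

\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
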